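# Boolean Neurons Have a Fibonacci Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron is Boolean neuronally representable (BNR) if it takes at most two values on the Boolean cube. Most neurons of trained ReLU networks fail this interpretability test. We determine what it costs to make every neuron pass it.

Up to polynomial size, the cost is at most one layer. Every ReLU network of constant depth $d$, with arbitrary real weights, agrees on $\{0,1\}^B$ with a polynomially larger network of depth $d+1$ whose neurons are all BNR.

Our main result is the exact size exponent at every fixed depth $d\ge2$. The number of BNR neurons necessary and sufficient to predict parity, to any fixed accuracy strictly between $1/2$ and $1$, is
$$B^{\,1+1/(F_{d+1}-1)+o(1)},$$
where $F_j$ is the $j$th Fibonacci number. Unconstrained networks need only $\mathcal O(B^{1/d})$ neurons. The upper bound holds for every symmetric function. The lower bound rests on a new second-order sensitivity inequality for the zeros of nonnegative polynomials.

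## 1. Introduction

Li, Kratsios, Ghoukasian and Zvigelsky (2026) proposed a test for whether a network reasons in Boolean terms: each neuron should take at most two values on $\{0,1\}^B$. Their stochastic circuit model passes by construction. They show that a random ReLU neuron fails with high probability, and they find that only about a fifth of the neurons in their trained multilayer perceptrons (MLPs) pass.

These findings leave open whether the failure is caused by training or forced by the size of the network. One can compile a given circuit into a ReLU-MLP, cf. Ghoukasian and Kratsios (2026), but this does not reveal the smallest network passing the test. The test is also semantic. A deep neuron need only be two-valued on the states that earlier layers actually produce, and it can exploit this. We therefore ask:

> **How much depth and size does a ReLU network need if every one of its neurons must be Boolean?**

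We separate three parts of this question.

- **(i) Expressivity:** Can every ReLU-MLP be made Boolean at polynomial cost?
- **(ii) Efficiency:** How few Boolean neurons suffice for counting tasks?
- **(iii) Optimality:** Can that number be matched by a lower bound, with no assumption on the weights?

### 1.1 Contribution

One additional layer suffices for (i) (Theorem 3). For (ii) and (iii), we prove matching bounds with exponent
$$\alpha_d:=1+\frac1{F_{d+1}-1},\qquad F_0=0,\quad F_1=1,\quad F_{j+2}=F_{j+1}+F_j$$
(Theorems 4 and 5). The table shows the resulting exponents of $B$ for approximating parity.

| Hidden layers $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| All neurons BNR (optimal) | $2$ | $3/2$ | $5/4$ | $8/7$ | $13/12$ |
| Unconstrained (upper bound) | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/6$ |

The last row is the standard sawtooth construction, cf. Telgarsky (2016). With $t=\lceil B^{1/d}\rceil$, apply the $t$-piece zigzag map of $[0,1]$ to $t^{-d}\sum_i x_i$ a total of $d$ times.

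The closest earlier results concern the number of *wires* in threshold circuits for parity. Paturi and Saks (1994) attained the exponent $\alpha_d$ there, and we borrow their Fibonacci block sizes. The excess $\alpha_d-1$ decays exponentially in $d$, with the golden ratio as its base. The wire lower bounds of Impagliazzo, Paturi and Saks (1997) and Chen, Santhanam and Srinivasan (2018) have base $1+\sqrt2$, which Zhou and Li (2026) improved to $2$.

Those bounds do not apply to neuron counts, since our networks may be densely wired. For Boolean neurons we obtain the golden ratio on both sides. We make no claim about the wire problem.

### 1.2 Organization of Paper

Section 2 fixes notation and states the results we quote. Section 3 describes fully Boolean networks, and Section 4 states our theorems. Appendix A contains all proofs, and Appendix B discusses further related work.

## 2. Preliminaries

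### 2.1 Setting and Notation

Logarithms are natural, $I(\cdot)$ denotes an indicator, and random points of a cube are uniform. Write $|x|=\sum_i x_i$ for $x\in\{0,1\}^B$. A function is *symmetric* if it depends only on $|x|$, and *parity* is $|x|\bmod 2$.

A *subcube* is obtained by fixing some variables and leaving the others *free*. We identify a real function on a cube with its multilinear polynomial. A *polynomial threshold function* (PTF) of degree $D$ has the form $I(p>0)$ with $\deg p\le D$. The point $x$ with coordinate $v$ flipped is $x^v$.

### 2.2 Quoted Results

Besides the Chernoff–Hoeffding bounds, we use five facts.

**(T1)** (O'Donnell, 2014, Chapter 3.) A nonzero multilinear polynomial of degree at most $D$ is nonzero on at least a $2^{-D}$ fraction of the cube.

**(T2)** (Kane, 2014.) Let $x'$ be obtained from a uniform $x$ by resampling each coordinate independently with probability $\rho\in(0,1]$. There is a constant $c=c(D)$ such that every degree-$D$ PTF $g$ satisfies
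$$\mathbb P\big(g(x)\ne g(x')\big)\le\nu(\rho):=c\sqrt\rho\,\log(e/\rho)^{c}.$$

**(T3)** (Finner, 1992.) If each coordinate affects at most $k$ of the events $E_i$, where $k\ge1$, then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/k}$.

**(T4)** (Aspnes, Beigel, Furst and Rudich, 1994.) A degree-$D$ PTF on $m$ variables agrees with parity, or with its negation, on at most a $\frac12+\mathcal O(D/\sqrt m)$ fraction of inputs. It cannot agree everywhere if $D<m$.

**(T5)** (Hansen and Podolskii, 2010.) For every real affine function $z$ on $\{0,1\}^n$, there are $\mathrm{poly}(n)$ affine functions $z_j$ with $I(z>0)=\sum_jI(z_j=0)$.

## 3. The Fully Boolean ReLU Model

**Definition 1 (Fully Boolean MLP).** A ReLU-MLP of *depth* $d$ is a map
$$x^{(0)}=x,\qquad x^{(l)}=\operatorname{ReLU}\big(W_lx^{(l-1)}+b_l\big)\quad(1\le l\le d),\qquad \hat f(x)=a^\top x^{(d)}+b,$$
with arbitrary real parameters. Its *neurons* are the coordinates of $x^{(1)},\dots,x^{(d)}$, and its *size* is their number. Its *prediction* is $I(\hat f(x)>1/2)$. It is *fully Boolean* if every neuron takes at most two values as $x$ ranges over $\{0,1\}^B$.

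In the terminology of Li et al. (2026), the hidden layers have BNR density $1$. Such networks have a simple geometric description.

**Proposition 2 (Boolean Neurons Detect Faces).** *Let $V$ be a linear space of real functions on a finite set, containing the constants.*

1. *If $z\in V$ and $\operatorname{ReLU}(z)$ takes at most two values, then $\operatorname{ReLU}(z)=a+b\,I(q=0)$ for some $a,b\in\mathbb R$ and some nonnegative $q\in V$.*
2. *If $q\in V$ is nonnegative, then $I(q=0)=\operatorname{ReLU}(z)$ for some $z\in V$.*
3. *The zero set of a nonnegative affine function on a cube is empty or a subcube.*

Take $V$ to be the span of the constants and the previous layer. A Boolean neuron then detects a face of the convex hull of that layer's reachable states.

Call $a+b\,I(x\in Q)$, with $Q$ a subcube, a *conjunction*. Its *width* is the number of variables on which it depends, so conjunctions of width at most $1$ are affine. By Proposition 2, a Boolean neuron with an affine pre-activation is a conjunction. This covers the whole first layer.

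Later layers are stronger. If the first layer holds all products $x_ix_j=\operatorname{ReLU}(x_i+x_j-1)$, then $(|x|-j)^2\in V$, and a single Boolean neuron tests whether $|x|=j$.

## 4. Main Results

**Theorem 3 (One Extra Layer Makes Every Neuron Boolean).** *For every $d\ge1$ there is a constant $c$ with the following property. Every ReLU-MLP of depth $d$ and size $N$ has the same output on $\{0,1\}^B$ as some fully Boolean MLP of depth $d+1$ and size at most $(B+N)^c$.*

*For $d=1$ the extra layer is necessary: predicting parity exactly takes $\mathcal O(B)$ unconstrained neurons, but $2^{\Omega(B)}$ Boolean neurons.*

Consequently, fully Boolean MLPs of constant depth and polynomial size compute exactly the class $\mathsf{TC}^0$. Indeed, ReLU-MLPs simulate threshold circuits, and every Boolean neuron is a rescaled and shifted threshold gate.

### 4.1 Efficient Boolean Reasoning and Its Limits

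**Theorem 4 (Efficient Counting).** *For every $d\ge2$ there is a constant $c$ with the following property. For every symmetric $f:\{0,1\}^B\to\{0,1\}$ and every $0<\delta<1$, there is a random depth-$d$ MLP $\hat{\boldsymbol f}$ such that*
$$\mathbb P\big(\hat{\boldsymbol f}(x)=f(x)\big)\ge1-\delta\qquad\text{for each }x\in\{0,1\}^B.$$
*Every realization is fully Boolean and has size at most $c\,B^{\alpha_d}\log(eB/\delta)^c$.*

The neurons are Boolean on all inputs, including those on which the output is wrong.

**Theorem 5 (Optimality).** *Fix $d\ge2$ and $0<\varepsilon<\alpha_d-1$. A fully Boolean MLP of depth $d$ and size at most $B^{\alpha_d-\varepsilon}$ predicts parity correctly on at most a*
$$\tfrac12+\mathcal O_{d,\varepsilon}\big(B^{-\varepsilon/22}\big)$$
*fraction of $\{0,1\}^B$. The same holds if arbitrary skip connections are allowed.*

**Corollary 6 (The Fibonacci Price).** *Fix $d\ge2$ and $0<\delta<1/2$. The least size of a fully Boolean depth-$d$ MLP that predicts parity on at least a $1-\delta$ fraction of inputs is $B^{\alpha_d+o(1)}$.*

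Thus each additional layer gives a polynomial saving. Moreover, at any fixed depth and for large $B$, an accurate parity network with $\mathcal O(B)$ neurons must contain a non-BNR neuron, however it was trained.

### 4.2 The Inequality Behind the Lower Bound

Let $q\ge0$ be a polynomial on a cube. Two variables *interact* if some monomial of $q$ contains both. At a zero $x$ of $q$, the variable $v$ is *sensitive* if $q(x^v)\neq0$. A *corner* at $x$ is a pair of distinct sensitive variables that do not interact. Let $\kappa(q)$ be the expected number of corners at a uniform point, counting none where $q\ne0$.

**Theorem 7 (Corner Inequality).** *For every $D$ there is a constant $c$ with the following property. Let $q\ge0$ have degree at most $D$ on an $n$-dimensional cube, and suppose each variable interacts with at most $K$ others. Then*
$$\kappa(q)\le c\,(K+1)\log(en)^c.$$

This is sharp up to logarithms. On $\{\pm1\}^n$ with $4\mid n$, the polynomial $(\sum_{i\le n/2}x_i)^2+(\sum_{i>n/2}x_i)^2$ has $K=n/2-1$ and $\kappa=\Theta(n)$. Nonnegativity is essential, since $\sum_ix_i$ would have $K=0$ and $\kappa=\Theta(n^{3/2})$.

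The inequality produces the Fibonacci numbers as follows. Suppose the first non-affine layer of a size-$N$ network has $km$ non-affine neurons on $m$ free variables. We make it affine by keeping about $m/k$ variables, no two of which share a neuron.

A neuron in the next layer stays non-affine only if both variables of a corner are kept. By Theorem 7, this has probability at most about $k\cdot k^{-2}=1/k$. The parameters therefore evolve as $(m,k)\mapsto(m/k,\,N/m)$, and $\log k$ obeys the Fibonacci recurrence.

## 5. Conclusion

On the Boolean cube, requiring every ReLU neuron to be Boolean costs at most one layer and a polynomial factor in size. For approximating parity, the optimal size is $B^{\alpha_d+o(1)}$ at every fixed depth $d\ge2$, whereas unconstrained networks are sublinear. A small MLP can therefore fail the BNR test because no accurate network of its size and depth passes it.

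### Future work

For zero error, our bounds match only at $d=2$. Theorem 5 still applies, and Remark 9 gives the upper exponent $1+1/(2^{\lfloor d/2\rfloor}-1)$. We do not know whether exact computation is polynomially harder than approximation when $d\ge3$.

## Appendix A. Proofs

### A.1 Faces and the Extra Layer

**Proof of Proposition 2.** For (1), the constant case is trivial. Otherwise the larger value of $\operatorname{ReLU}(z)$ is positive, so it equals $\max z$. Take $q=\max z-z$.

For (2), choose $\gamma>0$ no larger than any positive value of $q$, and take $z=1-q/\gamma$.

For (3), write the function as its minimum plus a nonnegative combination of literals, one for each variable. ∎

A *$p$-restriction* leaves each variable free independently with probability $p$ and fixes the others uniformly.

**Lemma 8 (Thinning).** *Let $p\le1/2$ and $j\ge1$. After a $p$-restriction, a conjunction has width at least $j$ with probability at most $(4p)^j$.*

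**Proof.** Let the initial width be $w\ge j$, and put $z=(1+p)/2$. Some $j$ literals must stay free, and none of the others may be falsified. Since $\binom wj(1-z)^jz^{w-j}\le1$, the probability is at most
$$\binom wjp^jz^{w-j}\le\Big(\frac p{1-z}\Big)^j\le(4p)^j.\qquad∎$$

**Proof of Theorem 3.**

*Step 1: Boolean features.* Put $\mathcal G_0=\{x_1,\dots,x_B\}$. We construct sets $\mathcal G_1,\dots,\mathcal G_d$ of Boolean functions, each of polynomial size, such that:

- (a) every $g\in\mathcal G_l$ equals $I(P_g=0)$, where $P_g$ is a polynomial of degree at most $l$ in the members of $\mathcal G_{l-1}$;
- (b) every coordinate of $x^{(l)}$ is a polynomial of degree at most $l+1$ in the members of $\mathcal G_l$.

Property (b) holds for $l=0$. Given $\mathcal G_{l-1}$, a pre-activation $z$ in layer $l$ is an affine function of the products of at most $l$ members of $\mathcal G_{l-1}$. These products are Boolean, and there are polynomially many. By (T5), $I(z>0)=\sum_jI(z_j=0)$ for polynomially many $z_j$ of the same form.

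Let $\mathcal G_l$ consist of all these indicators, together with each $g=I(1-g=0)$ in $\mathcal G_{l-1}$. Then (a) holds, and (b) follows from $\operatorname{ReLU}(z)=z\sum_jI(z_j=0)$.

*Step 2: The new network.* For $0\le l\le d$, let layer $l+1$ consist of all products of at most $2l+2$ members of $\mathcal G_l$. For $l=0$ these are conjunctions. For $l\ge1$,
$$\prod_ig_i=I\Big(\sum_iP_{g_i}^2=0\Big).$$
The sum of squares is nonnegative and has degree at most $2l$ in $\mathcal G_{l-1}$. It is therefore affine in layer $l$, and Proposition 2(2) realizes the product as one Boolean neuron. By (b), the original output is affine in layer $d+1$.

*Step 3: Depth one.* The sawtooth construction gives the unconstrained bound. Suppose a fully Boolean depth-one MLP predicts parity with $N<2^{j-1}$ neurons, where $j=\lceil B/16\rceil$.

For large $B$, a $\frac18$-restriction leaves at least $j$ free variables with probability at least $1/2$. By Lemma 8, some such restriction also makes every width smaller than $j$. The restricted output then has degree less than $j$, contradicting (T4). ∎

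### A.2 The Counting Network

**Proof of Theorem 4.**

*Step 1: Compressing a group of bits.* Let $y_1,\dots,y_k$ be bits, with $k=2^T$, and let $A_0=\{1,\dots,k\}$. For $t<T$, split $A_t$ into pairs and form $A_{t+1}$ by choosing one element of each pair independently and uniformly. Put
$$Y_t=\sum_{a\in A_t}y_a-2\sum_{a\in A_{t+1}}y_a\quad(t<T),\qquad Y_T=\sum_{a\in A_T}y_a.$$
Telescoping gives $\sum_ay_a=\sum_{t=0}^T2^tY_t$.

Let $H=\min\{k,\lceil\sqrt{k\Lambda}\rceil\}$, where $\Lambda\ge1$ is chosen below. Given $A_t$, the variable $Y_t$ with $t<T$ is a sum of at most $k/2$ independent centered terms in $[-1,1]$. Hoeffding's inequality gives
$$\mathbb P(|Y_t|>H)\le2e^{-\Lambda}.\tag{1}$$
This is trivial if $H=k$ or $t=T$. We call the event in (1) an *overflow*.

For $0\le t\le T$ and $0\le i\le T+1$, define
$$y'_{t,i}=\sum_{j=-H}^H\operatorname{bit}_i(j+H)\,I(Y_t=j),\tag{2}$$
where $\operatorname{bit}_i$ is the $i$th binary digit. Each $y'_{t,i}$ always lies in $\{0,1\}$. If there is no overflow, then
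$$\sum_ay_a=\sum_{t,i}2^{t+i}y'_{t,i}-H\sum_t2^t.\tag{3}$$

*Step 2: The schedule.* Let $r$ be the least power of two with $r^{F_{d+1}-1}\ge B$, and set
$$k_l=r^{F_l},\qquad m_l=r^{F_{d+1}-F_{l+1}}.$$
Then $m_1\ge B$, $m_{l+1}=m_l/k_l$, $m_{d-1}=k_{d-1}$, and
$$m_lk_lk_{l-1}=r^{F_{d+1}}=\mathcal O_d(B^{\alpha_d}).\tag{4}$$

Stage $l$ consists of lists of $m_l$ Boolean functions of $x$, and each list carries a weight. Stage $1$ is the input, padded with zeros, with weight $1$.

For $l\le d-2$, cut every list into groups of $k_l$ bits and compress each group using fresh randomness. For each old list and each $(t,i)$, the bits $y'_{t,i}$ of its groups form one list of stage $l+1$. Its weight is $2^{t+i}$ times the old weight.

Every stage has at most $(\log_2m_1+2)^{2d}$ lists. The total number $M$ of variables $Y_t$ is polynomial in $B$ and does not depend on $\Lambda$. Take $\Lambda=\log(3(M+1)/\delta)$.

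For each fixed $x$, (1) shows that there is no overflow with probability at least $1-\delta$. On that event, (3) gives $|x|=\widetilde S(x)$, where $\widetilde S$ is a fixed affine combination of the bits of stage $d-1$.

*Step 3: Realization.* For $l\le d-2$, call a product $yy'$ of stage-$l$ bits *required* if $y$ and $y'$ lie in the same group. At stage $d-1$, all products of two bits are required. We allow $y=y'$. In either case there are $m_lk_l$ required products, up to a polylogarithmic factor.

We build layer $l\le d-1$ so that it spans the required products of stage $l$. For $l=1$ these products are themselves Boolean neurons. For $l\ge2$, equation (2) writes each product as a sum of $\mathcal O(k_{l-1}\Lambda)$ functions
$$I(Y=j)\,I(Y'=j')=I\big((Y-j)^2+(Y'-j')^2=0\big).$$
Each of $Y,Y'$ is a linear form in a single group of stage $l-1$. The sum of squares is therefore affine in layer $l-1$, and Proposition 2(2) makes each such function one Boolean neuron. By (4), the layer has the claimed size.

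Finally, $(\widetilde S-j)^2$ is affine in layer $d-1$. Let layer $d$ consist of the Boolean neurons $I(\widetilde S=j)$ for $0\le j\le B$. Output the sum of those for which $f=1$ at weight $j$. ∎

**Remark 9 (Zero Error).** Taking $H=k$ removes all overflows, and layer $l$ then costs $m_lk_lk_{l-1}^2$ up to logarithms. Choose $k_{2j}=1$, $k_{2j+1}=r^{2^j}$ and $m_l=k_l\cdots k_{d-1}$. This cost is then $m_1r$, with $m_1=r^{2^{\lfloor d/2\rfloor}-1}$. Every symmetric function is thus computed exactly in size $B^{1+1/(2^{\lfloor d/2\rfloor}-1)+o(1)}$.

### A.3 The Corner Inequality

We work on $\{\pm1\}^n$. This change of coordinates preserves degrees and interactions. Let $q\ge0$ have degree at most $D$, and let $Z=\{q=0\}$. For $x\in Z$, let $S(x)$ be the set of sensitive variables. Define
$$h_v=\operatorname{sgn}(\partial_vq)\in\{-1,0,1\}.$$
This function depends only on the variables that interact with $v$, and in particular not on $x_v$.

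For $x\in Z$ we have $q(x^v)=-2x_v\partial_vq(x)\ge0$. Hence
$$h_v(x)=-x_v\,I\big(v\in S(x)\big)\qquad(x\in Z).\tag{5}$$

Generate $x'$ by placing each coordinate in a set $R$ independently with probability $\rho$, and resampling the coordinates in $R$. Put
$$\eta_v(x)=\mathbb P\big(h_v(x')\ne h_v(x)\mid x\big).$$
This also depends only on the variables that interact with $v$. Since $h_v$ is a difference of two PTFs, (T2) gives
$$\mathbb E\,\eta_v\le2\nu(\rho).\tag{6}$$

**Lemma 10 (Very Sensitive Zeros Are Rare).** *For $s\ge1$,*
$$\mathbb P\big(x\in Z,\ |S(x)|\ge s\big)\le2^{D+1}\nu(1/s).$$

**Proof.** Fix such a zero $x$ and take $\rho=1/s$. The set $R$ meets $S(x)$ with probability at least $1/2$. In that case $q$ is not identically zero on the subcube through $x$ with free set $R$. By (T1), $q(x')>0$ then has conditional probability at least $2^{-D}$. Now apply (T2) to $I(q>0)$. ∎

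**Lemma 11 (Sensitivity Forces Unstable Derivatives).** *For every fixed set $A$ of variables and every $\lambda>0$,*
$$\mathbb P\Big(x\in Z,\ \ |A\cap S(x)|>4\sum_{v\in A}\eta_v(x)+\frac{2\lambda}\rho\Big)\le e^{-\lambda}.$$

**Proof.** For $s\in\{\pm1\}$ and $h\in\{-1,0,1\}$, put $\phi(s,h)=-sh-|h|/2\in[-\frac32,\frac12]$. Let
$$W=\sum_{v\in A\cap R}\phi\big(x_v,h_v(x')\big).$$
Given $R$ and $x'$, the signs $(x_v)_{v\in R}$ are independent and uniform. Since $e^{-1/2}\cosh1<1$, we get $\mathbb Ee^W\le1$. Jensen's and Markov's inequalities then give
$$\mathbb P\big(\mathbb E[W\mid x]>\lambda\big)\le e^{-\lambda}.$$

Given $x$, the event $v\in R$ is independent of $h_v(x')$, because $h_v$ ignores coordinate $v$. For $x\in Z$, equation (5) gives $\phi(x_v,h_v(x))=\frac12I(v\in S(x))$. Therefore
$$\mathbb E[W\mid x]=\rho\sum_{v\in A}\mathbb E\big[\phi(x_v,h_v(x'))\mid x\big]\ge\rho\Big(\tfrac12|A\cap S(x)|-2\sum_{v\in A}\eta_v(x)\Big).$$
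On the event in the lemma, this exceeds $\lambda$. ∎

We next multiply the square-root savings in (6) and Lemma 10. The first comes from the variables that interact with $v$, and the second from those that do not.

**Lemma 12 (Corners in Terms of Dimension).** *There is $c=c(D)$ such that $\kappa(q)\le c\,n\log(en)^c$.*

**Proof.** We may assume $n\ge3$. Put $\ell=\log n$. Let $\Gamma$ be the graph joining distinct variables that do *not* interact, and let $\Gamma(v)$ be the neighborhood of $v$. The corners at $x\in Z$ are the edges of $\Gamma[S(x)]$. Write $d_v(x)=|\Gamma(v)\cap S(x)|$.

*Step 1: Reduction to cores.* Let $C_s(x)$ be the largest subset of $S(x)$ inducing minimum degree at least $s$ in $\Gamma$. It may be empty, and we set it to be empty for $x\notin Z$.

Repeatedly delete a vertex of minimum degree from $\Gamma[S(x)]$. A vertex whose degree at deletion lies in $[s,2s)$ belongs to $C_s(x)$. Hence
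$$\kappa(q)\le\sum_{s}2s\,\mathbb E|C_s(x)|,\tag{7}$$
where $s$ ranges over the powers of two in $[1,n]$.

The terms with $s\le3200\ell^2$ contribute $\mathcal O(n\ell^2)$. Fix a larger $s$, and define $\eta_v$ using $\rho=3200\ell^2/s$.

*Step 2: A small family of test sets.* Lemma 11 concerns fixed sets, whereas $C_s(x)$ depends on $x$. For each nonempty set $U$ of variables, put
$$A(U)=\{v:|\Gamma(v)\cap U|\ge50\ell\}.$$
Call $x\in Z$ *typical* if, for all nonempty $U$,
$$|A(U)\cap S(x)|\le4\sum_{v\in A(U)}\eta_v(x)+\frac{8|U|\ell}\rho.\tag{8}$$
Apply Lemma 11 with $\lambda=4|U|\ell$ and take a union bound. The zeros that are not typical have measure at most $\sum_{t\ge1}n^tn^{-4t}\le2n^{-3}$.

*Step 3: Covering the core.* Let $x$ be typical, with $C=C_s(x)$ nonempty. Sample $U\subseteq C$ by including each element independently with probability $100\ell/s$. Chernoff bounds give three estimates.

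- Each $v\in C$ has at least $100\ell$ neighbors in $U$ on average. It lies outside $A(U)$ with probability at most $n^{-12}$.
- Each $v$ with $d_v(x)<s/4$ has at most $25\ell$ neighbors in $U$ on average. It lies in $A(U)$ with probability at most $n^{-8}$.
- Since $|C|\ge s$, the event $|U|>200\ell|C|/s$ has probability at most $n^{-33}$.

Some $U$, necessarily nonempty, therefore satisfies
$$C\subseteq A(U)\subseteq\{v:d_v(x)\ge s/4\},\qquad|U|\le200\ell|C|/s.$$
For this $U$, the left side of (8) is at least $|C|$ and the last term is at most $|C|/2$. Thus every typical zero satisfies
$$|C_s(x)|\le8\sum_v\eta_v(x)\,I\big(d_v(x)\ge s/4\big).\tag{9}$$

*Step 4: Conditioning.* Fix $v$ and condition on all variables outside $\Gamma(v)$. This determines $\eta_v(x)$. It leaves a nonnegative polynomial of degree at most $D$ in the variables of $\Gamma(v)$, which has exactly $d_v(x)$ sensitive variables at a zero $x$. Lemma 10 and (6) give
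$$\mathbb E\big[\eta_v(x)\,I(x\in Z,\ d_v(x)\ge s/4)\big]\le2\nu(\rho)\cdot2^{D+1}\nu(4/s)\le\frac{c'\log(en)^{c'}}s$$
for some $c'=c'(D)$. By (9) and Step 2,
$$\mathbb E|C_s(x)|\le\frac{8c'n\log(en)^{c'}}s+2n^{-2}.$$
Substituting into the $\mathcal O(\ell)$ terms of (7) proves the lemma. ∎

**Proof of Theorem 7.** Suppose exactly $t$ variables occur in $q$. For each such $v$, let $E_v$ be the event $x_v\partial_vq(x)\le0$.

The derivative is nonzero, has degree at most $D-1$, and is independent of $x_v$. By (T1), $\mathbb P(E_v)\le1-2^{-D}$. Every zero lies in all the $E_v$, and each coordinate affects at most $K+1$ of these events. By (T3),
$$\mathbb P(Z)\le\exp\Big(-\frac{t}{2^D(K+1)}\Big).$$

If $t\ge2^{D+1}(K+1)\log n$, then $\mathbb P(Z)\le n^{-2}$ and $\kappa(q)\le1$. Otherwise apply Lemma 12 to the $t$ variables that occur, since no other variable is ever sensitive. ∎

### A.4 The Lower Bound

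Fix a network as in Theorem 5, of size $N\le B^{\alpha_d-\varepsilon}\le B^2$. Put
$$\theta=B^{\varepsilon/11},\qquad D=\lceil33/\varepsilon\rceil.$$
Implied constants depend only on $d$ and $\varepsilon$, and $B$ is large. By Lemma 8, a $\theta^{-1}$-restriction reduces any $N$ conjunctions to width at most $D$, except with probability
$$N(4/\theta)^D=\mathcal O(1/B).\tag{10}$$

A random subcube $Q'\subseteq Q$ is *unbiased* if choosing $Q'$ and then a uniform point of it gives a uniform point of $Q$. This property is preserved under successive choices.

A subcube $Q$ is *$(l,m,e)$-reduced* if:

1. it has at least $m$ free variables;
2. all neurons in layers before $l$ are affine on $Q$, so that by Proposition 2 the neurons of layer $l$ are conjunctions on $Q$;
3. these conjunctions have width at most $D$, and at most $e$ of them have width at least $2$.

**Lemma 13 (Removing One Layer).** *Let $l<d$, $k\ge1$ and $m\ge k\theta^3$. If $Q$ is $(l,m,km)$-reduced, then it has an unbiased random subcube that is*
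$$\Big(l+1,\ \frac m{k\theta^3},\ \frac Nk\Big)\text{-reduced}$$
*with probability $1-\mathcal O(1/\theta)$.*

**Proof.**

*Step 1: The restriction.* Form a graph $G$ on the free variables of $Q$, joining two variables if some neuron of layer $l$ depends on both. Its degrees sum to at most $D^2km$. The set $U$ of vertices of degree at most $K:=2D^2k$ therefore has size at least $m/2$.

Choose three nested sets:

- $R_0$ contains each element of $U$ independently with probability $1/(k\theta)$;
- $R_1$ is the set of isolated vertices of $G[R_0]$;
- $R_2$ contains each element of $R_1$ independently with probability $1/\theta$.

Fix all free variables outside $R_2$ uniformly, independently of these choices. The resulting subcube $Q'$ is unbiased.

*Step 2: Its dimension.* The mean of $|R_0|$ is $\mu=|U|/(k\theta)\ge\theta^2/2$. The mean of $|R_0\setminus R_1|$ is at most $\mu K/(k\theta)=2D^2\mu/\theta$. By Markov's inequality and Chernoff bounds, with probability $1-\mathcal O(1/\theta)$,
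$$|R_1|\ge\frac\mu4,\qquad|R_2|\ge\frac\mu{8\theta}\ge\frac m{k\theta^3}.$$

*Step 3: Widths.* Once the variables outside $R_1$ are fixed, every neuron of layer $l$ depends on at most one variable and is affine. The neurons of layer $l+1$ are then conjunctions. Passing from $R_1$ to $R_2$ is a $\theta^{-1}$-restriction. By (10), all their widths on $Q'$ are at most $D$ with probability $1-\mathcal O(1/B)$.

*Step 4: Counting the non-affine neurons.* Condition on the values outside $U$, and regard all neurons as functions on the cube with free set $U$. By Proposition 2, a neuron $g$ of layer $l+1$ equals $a+b\,I(q=0)$. Here $q\ge0$ is an affine function of the variables plus a linear combination of layer-$l$ neurons. This remains true with skip connections.

Thus $\deg q\le D$, and any two variables that interact in $q$ are adjacent in $G$. Theorem 7 gives $\kappa(q)\le k(\log B)^{\mathcal O(1)}$.

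Suppose $g$ has width between $2$ and $D$ on $Q'$. Then at least a $2^{-D}$ fraction of the points of $Q'$ are zeros of $q$ with two sensitive variables in $R_2$. These two variables form a corner, since $R_2$ is independent in $G$.

A uniform point of the random subcube $Q'$ is uniform on the cube with free set $U$, and it is independent of $R_2$. A given pair lies in $R_2$ with probability at most $(k\theta^2)^{-2}$. Hence
$$\mathbb P\big(2\le\operatorname{width}(g|_{Q'})\le D\big)\le\frac{2^D\kappa(q)}{k^2\theta^4}\le\frac{(\log B)^{\mathcal O(1)}}{k\theta^4}.$$
Sum over $g$ and apply Markov's inequality. The number of such neurons exceeds $N/k$ with probability $\mathcal O(1/\theta)$. ∎

**Proof of Theorem 5.** Define
$$r=\theta^8B^{\alpha_d-1-\varepsilon}\ge\theta^8,\qquad k_l=\theta^{-3}r^{F_l},\qquad m_l=B\,\theta^{-2}r^{1-F_{l+1}}.$$
For $l\ge1$ we have $k_l\ge1$, and the Fibonacci recurrence gives
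$$m_{l+1}=\frac{m_l}{k_l\theta^3},\qquad k_lk_{l+1}m_{l+1}=Br\theta^{-8}\ge N.\tag{11}$$

Put $\Phi=F_{d+1}-1\ge1$. Then $r^\Phi=\theta^{8\Phi}B^{1-\varepsilon\Phi}=B\theta^{-3\Phi}$, and so
$$m_d=\theta^{3\Phi-2}\ge\theta.$$
The $m_l$ decrease, so (11) also gives $m_l\ge k_l\theta^3$ for $l<d$.

Start with a $\theta^{-1}$-restriction of $\{0,1\}^B$. We have $m_1=B\theta^{-2}$ and $k_1m_1\ge N$. By (10) and a Chernoff bound, the resulting subcube is $(1,m_1,k_1m_1)$-reduced with probability $1-\mathcal O(1/\theta)$.

Apply Lemma 13 for $l=1,\dots,d-1$, stopping if any step fails. By (11), each successful application produces an $(l+1,m_{l+1},k_{l+1}m_{l+1})$-reduced subcube.

The final subcube is unbiased. With probability $1-\mathcal O(1/\theta)$, it has at least $\theta$ free variables and every neuron has degree at most $D$ on it. The prediction is then a degree-$D$ PTF, while the target is parity or its negation. By (T4), the overall accuracy is at most
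$$\tfrac12+\mathcal O(D/\sqrt\theta)+\mathcal O(1/\theta)=\tfrac12+\mathcal O\big(B^{-\varepsilon/22}\big).\qquad∎$$

**Proof of Corollary 6.** Averaging Theorem 4 over $x$ gives a realization that errs on at most a $\delta$ fraction of inputs. Theorem 5, applied with every sufficiently small $\varepsilon>0$, gives the lower bound. ∎

## Appendix B. Additional Related Work

**Simulating analog networks.** Maass (1997) simulated piecewise linear networks with real weights by threshold circuits of polynomial size and constant depth. Theorem 3 preserves the real output, uses only two-valued ReLU neurons, and adds a single layer. Its main ingredient is the decomposition of Hansen and Podolskii (2010).

**Removing layers.** Lemma 13 follows the restriction scheme of Impagliazzo et al. (1997) and Chen et al. (2018). Safran (2026) uses extremal graph theory to prove superlinear neuron bounds for computing the maximum on real inputs. The new step in our argument is the sharp count of surviving neurons in the *next* layer.

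**Sensitivity of polynomials.** The bounds of Kane (2014), Chang et al. (2026) and OpenAI (2026) control the number of sensitive coordinates of a PTF. Multiplying even the optimal $\mathcal O(D\sqrt n)$ average sensitivity bound by $n$ gives only $\mathcal O(Dn^{3/2})$ corners, whereas Lemma 12 gives $n^{1+o(1)}$.

The passage from sensitivity to zero sets in Lemma 10 is a known device in the polynomial Littlewood–Offord problem, cf. Meka, Nguyen and Vu (2016) and Grebennikov (2026). Describing a large set by a small sample, as in Lemma 12, is the idea behind the graph container method of Kleitman and Winston (1982).
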